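\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
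\DeclareMathOperator{\poly}{poly}

\title{Dimension-Free Verification of Smooth Neural Networks:\\ Reachability Analysis with an Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complete verifiers for smooth neural networks rely on branching, and their worst-case guarantees are exponential in the input dimension or in the number of neurons. We show that curvature alone can take the place of these quantities. Let $\kappa$ be the layerwise spectral-norm bound on the Hessian of the network, let the input set be convex with Euclidean radius $r$, and put $t=\max\{1,\kappa r^2/\varepsilon\}$. We give a deterministic algorithm that computes the support function of the reachable set in a given direction, to within $\varepsilon$, at cost $2^{O(t^2)}$ times a fixed polynomial in the size of the network. This holds at every input dimension, width and depth. The exponent $t^2$ is optimal, unconditionally for piecewise affine abstractions with convex pieces and under the Gap Exponential Time Hypothesis for all algorithms. For ReLU networks with bounded weight norms, the problem is NP-hard at a fixed tolerance. The underlying geometric fact is that the gradients of a smooth network form a set of Gaussian width at most $5\kappa r$. We also obtain arbitrarily tight Lipschitz and Hessian bounds with dimension-free exponents, and reachability bounds for contracting closed loops whose exponent does not grow with the horizon.
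\end{abstract}

\section{Introduction}\label{sec:intro}
Before a neural network is trusted as a classifier or a controller, one would like to prove that no admissible input drives it to an unsafe output. For a network $f$, an input set $\cX\subset\R^n$ and a linear specification $c$, this requires computing
\begin{equation}\label{eq:problem}
J^\star=\max_{x\in\cX}J(x),\qquad J(x)=c^\top f(x),
\end{equation}
to a prescribed tolerance $\varepsilon$, with certified bounds on both sides.

Sharifi and Fazlyab \cite{SF} proposed to exploit the smoothness of activations such as $\tanh$ for this task. They bound the Hessian of $J$, enclose $J$ in a first-order Taylor model, and split $\cX$ into boxes until the remainder is small. Entesari and Fazlyab \cite{EF} raised the order of the model. These methods save many branches in experiments. However, reducing a quadratic remainder by a factor $t$ everywhere takes about $t^{n/2}$ boxes, and a higher order changes only the constant that multiplies $n$. This leaves a basic question: \emph{does smoothness change the complexity of verification, or does it only speed up an exponential search?}

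In this paper, we show that it changes the complexity, and we determine the resulting exponent. The remainder can be reduced by a factor $t$, relative to a layerwise curvature bound, with $2^{O(t^2)}$ polyhedral cells, however many inputs, neurons and layers the network has. On every cell, $J$ is close to an affine function whose slope is the gradient at the center of $\cX$. Problem \eqref{eq:problem} then takes one linear maximization per cell.

\subsection{Contributions}
Let $\kappa$ be the curvature bound defined in \eqref{eq:kappa} below, let $r$ be the Euclidean radius of $\cX$, and let $t=\max\{1,\kappa r^2/\varepsilon\}$. We prove the following.
\begin{itemize}[leftmargin=*]
\item A deterministic algorithm solves \eqref{eq:problem} to tolerance $\varepsilon$ at cost $2^{O(t^2)}$ times a polynomial in the size of the network (Theorem~\ref{thm:main}). The constant in the exponent and the degree of the polynomial are absolute.
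\item The exponent is optimal, already for one hidden $\tanh$ layer on a box (Proposition~\ref{prop:cells} and Theorem~\ref{thm:hard}). Unless $\mathrm{P}=\mathrm{NP}$, no such result holds for ReLU networks with bounded weight norms, or with the Hessian bound of \cite{SF} in place of $\kappa$.
\item The set $\nabla J(\cX)$ has Gaussian width at most $5\kappa r$ (Theorem~\ref{thm:width}).
\item The local Lipschitz constant and the largest Hessian norm over $\cX$ can be computed to any additive accuracy with a dimension-free exponent (Corollary~\ref{cor:hess}). For contracting closed loops, the exponent is bounded uniformly in the horizon (Corollary~\ref{cor:loop}). For fixed $t$, the whole non-convex reachable set is approximated by polynomially many convex sets, in any output dimension (Proposition~\ref{prop:vector}).
\end{itemize}

We fix the model in \S\ref{sec:problem}. In \S\ref{sec:affine} we construct a first abstraction, whose size still depends on the number of neurons. In \S\ref{sec:grad} we develop the gradient enclosures that remove this dependence, and in \S\ref{sec:reach} we turn them into the main algorithm. The lower bounds are in \S\ref{sec:lower}.

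\subsection{Related Work}
\noindent\textbf{Verification Methods:}
Bound propagation \cite{CROWN} and neuron-wise Taylor models \cite{Verisig} give sound bounds for smooth networks, but do not by themselves reach a prescribed tolerance. Complete methods branch on the inputs \cite{ReachLip,SF,EF} or on the neurons \cite{GenBaB}. We know of no earlier complete method for deep smooth networks whose cost, at fixed curvature, radius and tolerance, is guaranteed to be polynomial in both the input dimension and the number of neurons.

\smallskip\noindent\textbf{Hardness of Verification:}
Verification of ReLU networks is NP-complete \cite{Katz} and W[1]-hard in the input dimension \cite{Froese}. For smooth activations and unrestricted weights, verification with a tolerance is also NP-complete \cite{BCW}. Our results show that such hardness requires $\kappa r^2/\varepsilon$ to grow.

\smallskip\noindent\textbf{Curvature Estimation:}
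Hessian bounds for smooth networks were developed in \cite{SinglaFeizi,SF,ESF}. Our network model and the form of $\kappa$ follow the compositional bound of \cite{ESF}. In learning theory, Vardi, Shamir and Srebro \cite{VSS} found a related contrast: spectral norm bounds give width-independent sample complexity for certain analytic activations, but not for ReLU.

\smallskip\noindent\textbf{Covering Techniques:}
Measuring a function by the size of its set of gradients is an idea from nonlinear large deviations \cite{CD,Eldan}. Lemma~\ref{lem:cover} is the perceptron argument, which Zhang \cite{Zhang} used to bound covering numbers. Lemma~\ref{lem:round} combines Maurey's sampling method \cite{Pisier} with the grouping of sorted coordinates used in compressed sensing \cite{CRT}; see \cite{Barman} for approximation schemes based on Maurey's method. The rule for adding ellipsoids is classical \cite{DWP}. The proof of Theorem~\ref{thm:width} uses a change of measure in the PAC-Bayesian style \cite{NBS}. What is new is the way these tools are carried through the backward pass with no loss in width or depth.

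\subsection{Preliminaries and Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for the entrywise product. The Jacobian of $f$ is $Df$, and $\cB(x,r)$ is a closed Euclidean ball. For $\Sigma\succeq0$, the set
\[
\cE(\Sigma)=\Sigma^{1/2}\cB(0,1)=\{y\mid (s^\top y)^2\le s^\top\Sigma s\ \text{ for all } s\}
\]
is an ellipsoid, and we call $\sqrt{\tr\Sigma}$ its \emph{trace radius}. If the trace radius is at most $w$, the $j$-th longest semi-axis is at most $w/\sqrt j$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Problem Statement}\label{sec:problem}
Given $\varepsilon>0$ and a unit vector $c$, we seek $\hat x\in\cX$ with $J(\hat x)\le J^\star\le J(\hat x)+\varepsilon$. Doing so for several directions $c$ encloses the reachable set $f(\cX)$ in a polyhedron whose faces are tight to within $\varepsilon$.

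\smallskip\noindent\textbf{Input set:}
The set $\cX\subset\R^n$ is compact and convex, and $x_c\in\cX\subseteq\cB(x_c,r)$. We access it only through \emph{linear queries}. Such a query maximizes a linear function over the intersection of $\cX$ with a polyhedron, or reports that the intersection is empty. It is a linear program for boxes, zonotopes and polytopes, and a second-order cone program for ellipsoids.

\smallskip\noindent\textbf{Neural network model:}
We take $x^{(0)}=x$ and $f(x)=x^{(L)}$, where
\begin{equation}\label{eq:net}
x^{(l)}=\phi_l(x^{(l-1)})=A_lx^{(l-1)}+G_l\,\sigma_l(z^{(l)}),\qquad z^{(l)}=W_lx^{(l-1)}+b_l .
\end{equation}
Each $\sigma_l$ acts coordinatewise and is twice continuously differentiable. Feedforward layers have $A_l=0$ and $G_l=I$, and residual layers have $A_l=I$. We denote the total number of neurons by $N$ and the number of matrix entries by $|f|$.

\begin{assumption}[Layerwise bounds]\label{as:main}
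We are given $\lambda_l>0$ and $h_l\ge0$ such that, for every input $x\in\cX$ and every $l$, we have $\|D\phi_l(x^{(l-1)})\|\le\lambda_l$ and $\|\sigma_l''(z^{(l)})\|_\infty\le h_l$.
\end{assumption}

The bounds may be local or global, and the activations need not be monotone. Put $\Lambda_0=1$, $\Lambda_l=\lambda_1\cdots\lambda_l$ and $\Lambda=\Lambda_L$, and define
\begin{equation}\label{eq:kappa}
\kappa=\sum_{l=1}^L h_l\|G_l\|\,\|W_l\|^2\,\Lambda_{l-1}^2\,\frac{\Lambda}{\Lambda_l},\qquad t=\max\Big\{1,\frac{\kappa r^2}{\varepsilon}\Big\}.
\end{equation}
Upper bounds may be used in place of the matrix norms. By the chain rule (see \cite{SinglaFeizi}),
\[
\nabla^2J=\sum_{l=1}^L(Dz^{(l)})^\top\diag\big(\sigma_l''(z^{(l)})\odot G_l^\top\nabla_{x^{(l)}}J\big)\,Dz^{(l)},
\]
so $\|\nabla^2J\|_F\le\kappa$ on $\cX$. The first-order Taylor model at $x_c$ therefore has error at most $\kappa r^2/2$, and $t$ measures how far we wish to improve on this bound. The Hessian bound of \cite{SF} takes the $\ell_\infty$ norm of the vector inside $\diag(\cdot)$, whereas $\kappa$ takes its $\ell_2$ norm.

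\begin{remark}
The form \eqref{eq:net} is preserved by invertible linear changes of the hidden states, so the $\lambda_l$ may be measured in weighted Euclidean norms. Networks certified by LipSDP \cite{LipSDP} decompose into non-expansive layers in this way \cite{WM}.
\end{remark}

\noindent\textbf{Model of computation:}
We count operations on real numbers. Evaluations of the activations, their derivatives and elementary functions, as well as symmetric eigendecompositions, are treated as polynomial-time primitives. Appendix~\ref{app:bits} treats finite precision.

\section{Sound Piecewise Affine Approximation of Neural Networks}\label{sec:affine}
In this section, we isolate the way in which the Jacobian depends on the input, and we derive a first abstraction from it.

\subsection{Factorization of the Jacobian}
Let $T_l(x)=D\phi_l(x^{(l-1)})^\top/\lambda_l$ and $T_l^c=T_l(x_c)$. For $x\in\cX$,
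\begin{equation}\label{eq:factor}
\nabla J(x)=\Lambda\,g(x),\qquad g(x)=T_1(x)\cdots T_L(x)\,c,\qquad\|T_l(x)\|\le1 .
\end{equation}
Put $U_l=W_l^\top/\|W_l\|$ and $V_l=G_l^\top/\|G_l\|$, with $0/0=0$, and let
\[
\alpha_l(x)=\frac{\|G_l\|\|W_l\|}{\lambda_l}\Big(\sigma_l'(z^{(l)}(x))-\sigma_l'(z^{(l)}(x_c))\Big).
\]
On the segment from $x_c$ to $x$, the map $\sigma_l'\circ z^{(l)}$ has Jacobian norm at most $h_l\|W_l\|\Lambda_{l-1}$. Hence
\begin{equation}\label{eq:perturb}
T_l(x)=T_l^c+U_l\diag(\alpha_l(x))V_l,\qquad\|\alpha_l(x)\|\le\eta_l:=\frac{h_l\|G_l\|\|W_l\|^2\Lambda_{l-1}\,r}{\lambda_l}.
\end{equation}
This is where smoothness enters: the change of the whole vector of slopes is bounded in the $\ell_2$ norm. In a ReLU layer, an arbitrarily small change of the input can change every slope by one. We set
\begin{equation}\label{eq:K}
K=\sum_{l=1}^L\eta_l=\frac{\kappa r}{\Lambda}.
\end{equation}
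For an interval of layers $I=\{i,\dots,j\}$, write $T_I=T_i\cdots T_j$, $T_I^c=T_I(x_c)$ and $K_I=\sum_{l\in I}\eta_l$. We will use the telescoping identity
\begin{equation}\label{eq:tele}
T_I(x)-T_I^c=\sum_{l=i}^jT_i^c\cdots T_{l-1}^c\,\big(T_l(x)-T_l^c\big)\,T_{l+1}(x)\cdots T_j(x).
\end{equation}

\subsection{Splitting along a list of directions}
The next lemma covers the unit ball by cells that are thin in every direction of a given list. The number of cells is polynomial in the length of the list.

\begin{lemma}\label{lem:cover}
Let $\cU=-\cU$ be a finite set of vectors of norm at most one, and let $\theta>0$. Let $\cY$ consist of all points $\theta(u_1+\dots+u_j)$ with $u_i\in\cU$ and $0\le j\le\theta^{-2}$. Then $|\cY|\le(|\cU|+1)^{1/\theta^2}$, and $\cB(0,1)$ is covered by the polyhedra
\[
\cP_y=\{\xi\mid |u^\top(\xi-y)|\le\theta\ \text{ for all }u\in\cU\},\qquad y\in\cY .
\]
\end{lemma}
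\begin{proof}
Fix $\|\xi\|\le1$ and start from $y=0$. While some $u\in\cU$ has $u^\top(\xi-y)>\theta$, replace $y$ by $y+\theta u$. Each step lowers $\|\xi-y\|^2$ by more than $\theta^2$, so there are at most $\theta^{-2}$ steps. At the end, $\xi\in\cP_y$. The bound on $|\cY|$ follows by counting sequences.
\end{proof}

Taking one direction per neuron already gives an abstraction of the vector-valued map $f$.

\begin{proposition}\label{prop:vector}
Under Assumption~\ref{as:main}, one can list at most $(2N+1)^{4t^2}$ polyhedra that cover $\cX$, each with at most $2N$ inequalities, such that any $x,\tilde x\in\cX$ in the same polyhedron satisfy
\[
\|f(x)-f(\tilde x)-Df(x_c)(x-\tilde x)\|\le\varepsilon .
\]
\end{proposition}
\begin{proof}
Let $\cU$ consist of the columns of the matrices $\pm T_1^c\cdots T_{l-1}^cU_l$, $l=1,\dots,L$. Take $\theta=1/(2t)$ and the cells $x_c+r\cP_y$. For $x,\tilde x$ in the same cell, $\Delta=(x-\tilde x)/r$ satisfies $|u^\top\Delta|\le2\theta$ for all $u\in\cU$. Let $x'\in\cX$, let $c$ be any unit vector, and put $v_l=V_lT_{l+1}(x')\cdots T_L(x')c$. Since $\|v_l\|\le1$, \eqref{eq:perturb} and \eqref{eq:tele} give
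\[
|\Delta^\top(g(x')-g(x_c))|\le\sum_l2\theta\,\|\alpha_l(x')\odot v_l\|_1\le2\theta K .
\]
Multiplying by $\Lambda r$ gives $\|(Df(x')-Df(x_c))(x-\tilde x)\|\le\kappa r^2/t\le\varepsilon$. Now average over $x'$ on the segment from $\tilde x$ to $x$.
\end{proof}

Thus $f(\cX)$ is within Hausdorff distance $\varepsilon$ of a union of $(2N+1)^{4t^2}$ convex sets, each an affine image of the part of $\cX$ in one cell. For vector outputs, this dependence on $N$ is necessary (Proposition~\ref{prop:cells}). For the scalar problem \eqref{eq:problem}, we now remove it.

\section{Gradient Enclosures for Smooth Neural Networks}\label{sec:grad}
A bound $\|\nabla^2J\|\le\kappa$ places the gradients in a ball of radius $\kappa r$, whose Gaussian width is about $\kappa r\sqrt n$. The gradients of a network occupy a much smaller set.

\begin{theorem}[Width of the gradient set]\label{thm:width}
Under Assumption~\ref{as:main}, a standard Gaussian vector $\omega\in\R^n$ satisfies
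\[
\E\,\sup_{x\in\cX}\ \omega^\top\big(\nabla J(x)-\nabla J(x_c)\big)\le5\kappa r .
\]
\end{theorem}
The proof is in Appendix~\ref{app:proofs}. Through the dual Sudakov inequality \cite[\S3.3]{LT}, this theorem explains why $2^{O(t^2)}$ cells should suffice. A verifier needs an explicit and certified list of cells, so the rest of the section develops a constructive counterpart, which does not rely on Theorem~\ref{thm:width}.

\subsection{A single block of layers}
We first propagate ellipsoids through the backward pass while keeping track of their trace radius.

\begin{definition}
A matrix-valued map $M$ on $\cX$ has \emph{spread} at most $\eta$ if, given an ellipsoid $\cE$ of trace radius at most $w$, one can compute an ellipsoid of trace radius at most $\eta w$ that contains $M(x)\cE$ for every $x\in\cX$.
\end{definition}

\begin{lemma}\label{lem:spread}
\begin{enumerate}[label=(\alph*),leftmargin=*]
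\item A constant matrix $M$ has spread at most $\|M\|$.
\item If $\|\alpha(x)\|\le\eta$ on $\cX$, then $\diag(\alpha(x))$ has spread at most $\eta$.
\item If $M_1$ and $M_2$ have spreads at most $\eta$ and $\eta'$, then $M_1M_2$ has spread at most $\eta\eta'$ and $M_1+M_2$ has spread at most $\eta+\eta'$.
\item If $M$ has spread at most $\eta$, then $\|M(x)\|\le\eta$ on $\cX$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), map $\Sigma$ to $M\Sigma M^\top$. For (b), every $y\in\cE(\Sigma)$ has $y_j^2\le\Sigma_{jj}$, so the Cauchy--Schwarz inequality gives
\[
\big(s^\top\diag(\alpha(x))y\big)^2\le\eta^2\sum_js_j^2\,\Sigma_{jj}.
\]
We may therefore map $\Sigma$ to $\eta^2$ times its diagonal part, which has trace $\eta^2\tr\Sigma$. In (c), products are handled by composition. For sums, let $\tr\Sigma_i\le w_i^2$ with $w_1,w_2>0$. Again by Cauchy--Schwarz,
\[
\cE(\Sigma_1)+\cE(\Sigma_2)\subseteq\cE\big((w_1+w_2)(\Sigma_1/w_1+\Sigma_2/w_2)\big),
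\]
and the right side has trace radius at most $w_1+w_2$. The case $w_1w_2=0$ is trivial. For (d), apply the definition to $\cE(yy^\top)$, which contains $y$ and has trace radius $\|y\|$.
\end{proof}

By \eqref{eq:factor}, \eqref{eq:perturb} and Lemma~\ref{lem:spread},
\begin{equation}\label{eq:key}
\|T_l(x)\|\le1\qquad\text{and}\qquad T_l(x)-T_l^c\ \text{ has spread at most }\eta_l .
\end{equation}
The main theorem will use nothing else about the factors of $g$.

\begin{proposition}[Ellipsoidal enclosure]\label{prop:block}
For every interval $I$, the map $T_I(x)-T_I^c$ has norm at most $K_I$ and spread at most $\prod_{l\in I}(1+\eta_l)-1\le\exp(K_I)-1$. The enclosing ellipsoids are computed in $\poly(|f|)$ operations.
\end{proposition}
\begin{proof}
The $l$-th term of \eqref{eq:tele} has norm at most $\eta_l$. Each $T_{l'}(x)$ has spread at most $1+\eta_{l'}$, so this term has spread at most $\eta_l\prod_{l'\in I,\,l'>l}(1+\eta_{l'})$. Summing over $l$ gives both bounds. The rules of Lemma~\ref{lem:spread} are applied $O(|I|^2)$ times.
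\end{proof}

Applied to the whole network, the proposition shows that the gradient varies appreciably only along a dimension-free number of axes. That number can be exponential in $K$, so a grid on these axes would have doubly exponential size. We avoid this by using the proposition on short blocks and discretizing between blocks.

\subsection{Multi-block networks}
The discretization must be nearly unbiased, so that the errors of different blocks add in squares. The following lemma provides one whose size does not depend on the dimension.

\begin{lemma}[Rounding an ellipsoid]\label{lem:round}
Let $\cE$ have trace radius at most $w$, and let $k,q\ge1$ be integers. One can list a set $\cZ$ of at most $q\,2^{8k}$ points, in $q\,2^{O(k)}$ times polynomially many operations, with the following property. For every $y\in\cE$, there is a random $\tilde y\in\cZ$ such that
\[
\|\tilde y-y\|\le\frac{5w}{\sqrt k}\ \text{ always},\qquad\|\E\tilde y-y\|\le\frac{w}{\sqrt q}.
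\]
\end{lemma}
The proof is in Appendix~\ref{app:proofs}. Randomness appears only in the analysis, since the algorithm lists every possible outcome.

\begin{proposition}[Gradient dictionary]\label{prop:dict}
Let $K>0$, $0<\beta\le\delta\le1$ and $q=\lceil64K^2/\beta^2\rceil$, and put
\[
\ell=12800\,\frac{K^2}{\delta^2}+(2K+1)(8+\log_2q).
\]
In $2^{O(\ell)}\poly(|f|)$ operations, one can list a set $\cD\subset\R^n$ with $|\cD|\le2^\ell$ and the following property. For every $x\in\cX$, there is a random $\tilde g\in\cD$ such that
\[
\E\|\tilde g-g(x)\|^2\le\delta^2,\qquad\|\E\tilde g-g(x)\|\le\beta .
\]
\end{proposition}
\begin{proof}
\emph{Blocks.} Scan the layers from $L$ down to $1$. Add each layer to the current block if the sum of the $\eta_l$ in that block stays at most one, and otherwise open a new block. This gives intervals $I_1,\dots,I_p$ with $g(x)=T_{I_p}(x)\cdots T_{I_1}(x)c$. Write $K_b=K_{I_b}$. Any two consecutive blocks have total greater than one, so $p\le2K+1$. Each block is a single layer or has $K_b\le1$. In both cases, Proposition~\ref{prop:block} bounds the spread of $T_{I_b}(x)-T_{I_b}^c$ by $(\mathrm e-1)K_b\le2K_b$.

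\emph{Construction.} Let $k_b=1+\lfloor1600K_bK/\delta^2\rfloor$ and $\cD_0=\{c\}$. For each $v\in\cD_{b-1}$, compute an ellipsoid of trace radius at most $2K_b\|v\|$ that contains $(T_{I_b}(x)-T_{I_b}^c)v$ for all $x\in\cX$. Let $\cZ_b(v)$ be the set that Lemma~\ref{lem:round} assigns to it with parameters $k_b$ and $q$. Define
\[
\cD_b=\bigcup_{v\in\cD_{b-1}}\big(T_{I_b}^cv+\cZ_b(v)\big),\qquad\cD=\cD_p .
\]
For every $b$ we have $\log_2|\cD_b|\le\sum_{i=1}^p(8k_i+\log_2q)\le\ell$. This gives the size and the cost.

\emph{Accuracy.} Fix $x\in\cX$ and let $v_0=c$. Given $v_{b-1}$, round $(T_{I_b}(x)-T_{I_b}^c)v_{b-1}$ as in Lemma~\ref{lem:round} and add $T_{I_b}^cv_{b-1}$. The result is a random point
\[
v_b=T_{I_b}(x)v_{b-1}+e_b\in\cD_b .
\]
With $\bar e_b=\E[e_b\mid v_0,\dots,v_{b-1}]$, the lemma gives
\[
\|e_b\|\le\nu_b\|v_{b-1}\|,\qquad\|\bar e_b\|\le\beta_b\|v_{b-1}\|,\qquad\nu_b=\frac{10K_b}{\sqrt{k_b}},\qquad\beta_b=\frac{2K_b}{\sqrt q}.
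\]
Our parameters satisfy $\sum_b\nu_b^2\le\delta^2/16$ and $\sum_b\beta_b\le\beta/4$. Since $\|T_{I_b}(x)\|\le1$,
\[
\E\|v_b\|^2\le(1+2\beta_b+\nu_b^2)\,\E\|v_{b-1}\|^2 ,
\]
and therefore $\E\|v_b\|^2\le\exp(9/16)<2$ for all $b$. Set $\tilde g=v_p$. Unrolling the recursion gives
\[
\tilde g-g(x)=\sum_bR_b\bar e_b+\sum_bR_b(e_b-\bar e_b),\qquad R_b=T_{I_p}(x)\cdots T_{I_{b+1}}(x).
\]
The matrices $R_b$ are deterministic and have norm at most one. The first sum has root mean square at most $\sqrt2\sum_b\beta_b\le\sqrt2\beta/4$. The terms of the second sum are martingale differences, so that sum has mean zero and root mean square at most $(2\sum_b\nu_b^2)^{1/2}\le\sqrt2\delta/4$. Both claims follow because $\beta\le\delta$.
\end{proof}

The rounding errors are carried forward by the true Jacobians at $x$, which are non-expansive. This is why the factor $\exp(K)$ does not appear.

\section{Reachability Analysis}\label{sec:reach}
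We now use the dictionary, in place of the neurons, as the list of splitting directions.

\subsection{Computing the support function}
\begin{theorem}[Dimension-free verification]\label{thm:main}
Under Assumption~\ref{as:main}, one can compute deterministically, in $2^{O(t^2)}\poly(|f|)$ operations, a cover of $\cX$ by $2^{O(t^2)}$ polyhedra with $2^{O(t^2)}$ inequalities each, such that every cell $\cC$ satisfies
\begin{equation}\label{eq:cell}
\big|(\nabla J(x')-\nabla J(x_c))^\top(x-\tilde x)\big|\le\varepsilon\qquad\text{for all }x'\in\cX\text{ and }x,\tilde x\in\cC\cap\cX .
\end{equation}
With one linear query and one network evaluation per cell, Algorithm~\ref{alg:main} then returns $\hat x\in\cX$ such that $J(\hat x)\le J^\star\le J(\hat x)+\varepsilon$.
\end{theorem}

\begin{algorithm}[t]
\caption{Solving \eqref{eq:problem} to tolerance $\varepsilon$}\label{alg:main}
\begin{algorithmic}
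\STATE \textbf{Input:} network \eqref{eq:net}, bounds $\lambda_l$ and $h_l$, direction $c$, input set $\cX$, tolerance $\varepsilon$.
\IF{$K=0$ or $K\ge9t$}
\STATE Use the single cell $\R^n$.
\ELSE
\STATE Compute the ellipsoid of Proposition~\ref{prop:block} for the whole network.
\STATE Compute the dictionary of Proposition~\ref{prop:dict} with the parameters \eqref{eq:params}.
\STATE List the cells \eqref{eq:cells}.
\ENDIF
\FOR{each cell $\cC$ that meets $\cX$}
\STATE Find a maximizer $x_\cC$ of $\nabla J(x_c)^\top x$ over $\cC\cap\cX$.
\ENDFOR
\STATE \textbf{Return} the point $\hat x=x_\cC$ with the largest value of $J$, and the bounds $J(\hat x)$ and $J(\hat x)+\varepsilon$.
\end{algorithmic}
\end{algorithm}

\begin{proof}
Put $\tau=9t$. For $x',x,\tilde x\in\cX$, write $d=g(x')-g(x_c)$ and $\Delta=(x-\tilde x)/r$. Then $\|\Delta\|\le2$, and $\|d\|\le\min\{2,K\}$ by Proposition~\ref{prop:block}. Since $\Lambda rK=\kappa r^2$, inequality \eqref{eq:cell} follows from
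\begin{equation}\label{eq:goal}
|d^\top\Delta|\le9K/\tau .
\end{equation}
If $K=0$ or $K\ge\tau$, this holds with a single cell. Assume $0<K<\tau$, and set
\begin{equation}\label{eq:params}
\beta=\frac K\tau,\qquad\delta=\min\Big\{1,\frac{\exp(K)-1}{\sqrt\tau}\Big\},\qquad\theta=\frac\beta\delta .
\end{equation}
Then $0<\beta\le\delta\le1$, so $\theta\le1$.

\emph{The cells.} By Proposition~\ref{prop:block}, all the vectors $d$ lie in a computable ellipsoid of trace radius at most $\exp(K)-1$. Let $\Pi$ be the orthogonal projection onto its $m=\min\{n,\lfloor\tau\rfloor\}$ longest axes. The remaining semi-axes are at most $(\exp(K)-1)/\sqrt\tau$. Together with $\|d\|\le2$, this gives
\begin{equation}\label{eq:tail}
\|(I-\Pi)d\|\le2\delta .
\end{equation}
In the coordinates of these $m$ axes, cover $[-1,1]^m$ by a grid of cubes $Q$ of diameter $1/\tau$. There are at most $(3\tau^{3/2})^\tau=2^{O(\tau^2)}$ cubes. Let $\cD$ be given by Proposition~\ref{prop:dict}. Let $\cU$ consist of the nonzero vectors $\pm(I-\Pi)(v-g(x_c))$, $v\in\cD$, rescaled to unit length. With $\cY$ and $\cP_y$ as in Lemma~\ref{lem:cover}, the cells are
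\begin{equation}\label{eq:cells}
\cC_{y,Q}=x_c+r\,\{\xi\in\cP_y\mid\Pi\xi\in Q\},\qquad y\in\cY .
\end{equation}
They cover $\cB(x_c,r)$.

\emph{Accuracy.} If $x,\tilde x\in\cX$ lie in the same cell, then $\|\Pi\Delta\|\le1/\tau$ and $|u^\top\Delta|\le2\theta$ for all $u\in\cU$. Let $\tilde g\in\cD$ be the random vector associated with $x'$. By \eqref{eq:tail} and Proposition~\ref{prop:dict}, we have $\E\|(I-\Pi)(\tilde g-g(x_c))\|\le3\delta$. Hence
\begin{align*}
|d^\top\Delta|&\le|d^\top\Pi\Delta|+\E\big|(\tilde g-g(x_c))^\top(I-\Pi)\Delta\big|+\|\E\tilde g-g(x')\|\,\|\Delta\|\\
&\le\frac K\tau+3\delta\cdot2\theta+2\beta=9\beta,
\end{align*}
which is \eqref{eq:goal}.

\emph{Cost.} Here $q=\lceil64\tau^2\rceil$ and $\theta^{-2}=\delta^2\tau^2/K^2$. With $\ell$ as in Proposition~\ref{prop:dict},
\begin{equation}\label{eq:count}
\log_2|\cY|\le\frac{\ell+2}{\theta^2}=O(\tau^2)\Big(1+\frac{\delta^2(1+K)\ln\tau}{K^2}\Big).
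\end{equation}
The last fraction is bounded by an absolute constant. If $K\ge\frac14\ln\tau$, then $K>\frac12$ because $\tau\ge9$, and $\delta\le1$ bounds the fraction by $12$. If $K<\frac14\ln\tau$, then $\delta\le K\exp(K)/\sqrt\tau\le K\tau^{-1/4}$, and the fraction is at most $\tau^{-1/2}(1+\ln\tau)\ln\tau=O(1)$. So there are $2^{O(\tau^2)}$ cells. Since $\theta\le1$, \eqref{eq:count} also gives $\ell=O(\tau^2)$. This bounds the cost of listing $\cD$ and the number of inequalities per cell.

\emph{Optimization.} Let $x^\star$ attain $J^\star$, and let $\cC$ be a cell that contains it. By the mean value theorem and \eqref{eq:cell},
\[
J(x^\star)\le J(x_\cC)+\nabla J(x_c)^\top(x^\star-x_\cC)+\varepsilon\le J(x_\cC)+\varepsilon\le J(\hat x)+\varepsilon.\qedhere
\]
\end{proof}

\begin{example}\label{ex:tanh}
Let $r=1$ and $\varepsilon\le1$. A feedforward $\tanh$ network with $\|W_l\|\le1$ has $\kappa\le L$, so it is verified with $2^{O(L^2/\varepsilon^2)}$ cells at any width and input dimension. A residual network with layers $y\mapsto y+G_l\tanh(W_ly+b_l)$, where $\|G_l\|\le1/L$ and $\|W_l\|\le1$, has $\kappa\le\mathrm e^2$. It is verified with $2^{O(1/\varepsilon^2)}$ cells at any depth as well.
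\end{example}

\subsection{Arbitrarily tight Lipschitz and Hessian bounds}
Inequality \eqref{eq:cell} holds for every $x'$, including points outside the cell. As a result, the derivatives of $J$ are also nearly constant on each cell.

\begin{corollary}\label{cor:hess}
Suppose that Assumption~\ref{as:main} holds on all of $\cB(x_c,2r)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The local Lipschitz bound $\max_{\cX}\|\nabla J\|$ can be computed to within $\varepsilon$ at cost $2^{O(1+(\kappa r/\varepsilon)^4)}\poly(|f|)$.
\item Suppose also that $\nabla^2J$ is $\kappa_3$-Lipschitz in the spectral norm on this ball. Then $\max_\cX\|\nabla^2J\|$, $\max_\cX\lambda_{\max}(\nabla^2J)$ and $\min_\cX\lambda_{\min}(\nabla^2J)$ can be computed to within $\varepsilon$ at cost $2^{O(1+(\kappa/\varepsilon)^2(1+\kappa_3r/\varepsilon)^4)}\poly(|f|)$.
\end{enumerate}
The cost counts operations and linear queries.
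\end{corollary}
The proof is in Appendix~\ref{app:proofs}. If the activations have third derivatives bounded by $h'$, then the third derivative of $\phi_l$ has norm at most $h'\|G_l\|\|W_l\|^3$, and the chain rule gives a value of $\kappa_3$ that involves no dimension.

\subsection{Closed-loop systems}
Consider $x^{j+1}=Ax^j+B\pi(x^j)$ with $x^0\in\cX$. The policy $\pi$ is a network of the form \eqref{eq:net} that satisfies Assumption~\ref{as:main} globally, with constants $\Lambda_\pi$ and $\kappa_\pi$.

\begin{corollary}\label{cor:loop}
Suppose that $\|A+B\,D\pi\|\le\lambda$ along all trajectories that start in $\cX$, where $0<\lambda<1$. For every horizon $H\ge1$ and unit vector $c$, the value $\max_{x^0\in\cX}c^\top x^H$ can be computed to within $\varepsilon$ at cost $2^{O(1+t_H^2)}\poly(|\pi|,H)$, where
\[
t_H=\frac{\lambda^{H-1}}{1-\lambda}\cdot\frac{\|B\|\Lambda_\pi r}{\varepsilon}\Big(\exp\big(\kappa_\pi r/\Lambda_\pi\big)-1\Big).
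\]
\end{corollary}
\begin{proof}
We treat each time step as one factor. The gradient of $c^\top x^H$ has the form \eqref{eq:factor} with $\Lambda=\lambda^H$ and $T_j=(A+B\,D\pi(x^{j-1}))^\top/\lambda$. The state $x^{j-1}$ lies within $\lambda^{j-1}r$ of the state reached from $x_c$. Apply Proposition~\ref{prop:block} to $\pi$ on the ball of this radius, and put $K_\pi=\kappa_\pi r/\Lambda_\pi$. By convexity, $\exp(\lambda^{j-1}K_\pi)-1\le\lambda^{j-1}(\exp(K_\pi)-1)$, so \eqref{eq:key} holds with
\[
\eta_j=\|B\|\Lambda_\pi\lambda^{j-2}(\exp(K_\pi)-1).
\]
The proof of Theorem~\ref{thm:main} uses only \eqref{eq:factor} and \eqref{eq:key}, with $\kappa r^2$ standing for $\Lambda r\sum_j\eta_j$. That quantity is at most $\varepsilon t_H$.
\end{proof}
No intermediate reachable set is enclosed, so there is no wrapping effect.

\section{Lower Bounds}\label{sec:lower}
We first bound the size of any piecewise affine abstraction. Call a family of convex subsets of $\cX$ an \emph{$\varepsilon$-affine cover} for $f$ if it covers $\cX$ and, on each member, $f$ is uniformly within $\varepsilon$ of some affine map. The slopes may differ between members. Proposition~\ref{prop:vector} produces such a cover for $f$, and Theorem~\ref{thm:main} produces one for $J$.

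\begin{proposition}\label{prop:cells}
The following hold for networks with one hidden $\tanh$ layer.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For arbitrarily large $t$, there is a scalar instance on a cube for which every $\varepsilon$-affine cover has $2^{\Omega(t^2)}$ members.
\item For arbitrarily large $t$, and arbitrarily large $N$ given $t$, there is a vector-valued instance on a ball for which every $\varepsilon$-affine cover has $N^{\Omega(t^2)}$ members.
\item For every $n$, there is a scalar instance on a cube in $\R^n$, with two neurons and $\kappa r^2<1$, for which every $\varepsilon$-affine cover by axis-aligned boxes has at least $(32\varepsilon)^{-n/2}$ members.
\end{enumerate}
\end{proposition}

Part (iii) shows that the splitting directions have to be adapted to the network. We next consider arbitrary algorithms.

In \emph{Gap-3SAT} with constants $\zeta\in(0,1)$ and $d_0$, the input is a formula with $m$ clauses of three literals each, in which every variable occurs in at most $d_0$ clauses. The task is to distinguish satisfiable formulas from those in which every assignment violates at least $\zeta m$ clauses. For suitable constants, this is NP-hard \cite{PY,ALMSS}. The Gap Exponential Time Hypothesis (Gap-ETH) \cite{Dinur,MR}, in its equivalent bounded-occurrence form, states that for some $\zeta$, $d_0$ and $c_0>0$ the task cannot be solved in time $O(2^{c_0m})$.

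\begin{theorem}[Optimality]\label{thm:hard}
Consider approximating $J^\star$ to within $\varepsilon$ for $J(x)=G\sigma(Wx+b)$, where $G$ is a row vector, $\cX$ is a cube, and all data are rational. There are constants $c_1,C_1,\varepsilon_1>0$ such that the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For $\sigma=\tanh$, Gap-ETH implies that no algorithm runs in time $2^{c_1t^2}$ times a polynomial in the input length.
\item For $\sigma=\tanh$, the problem is NP-hard on instances with $\gamma r^2/\varepsilon\le C_1$. Here $\gamma=\|W\|^2\max_j|G_j|$, which dominates the spectral Hessian bound of \cite{SF}.
\item For $\sigma=\mathrm{ReLU}$, the problem is NP-hard on instances with $\|G\|,\|W\|,r\le1$ and $\varepsilon=\varepsilon_1$.
\end{enumerate}
\end{theorem}
Both proofs are in Appendix~\ref{app:proofs}. By Theorem~\ref{thm:main}, the instances in (iii) become solvable in polynomial time when ReLU is replaced by $\tanh$.

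\section{Conclusion}
We showed that verifying a smooth network to tolerance $\varepsilon$ costs $2^{O(t^2)}$ times a polynomial in its size, with $t=\max\{1,\kappa r^2/\varepsilon\}$, and that this exponent is optimal under Gap-ETH. Dimension, width and depth affect the exponent only through $\kappa$ and $r$. Controlling $\kappa$ during training therefore controls the worst-case cost of complete verification.

These are complexity results, and we have not implemented the algorithm. The constant in its exponent is large. Moreover, $\kappa$ can grow exponentially with depth when the layers are expansive, and a cube of fixed side has radius of order $\sqrt n$. Theorem~\ref{thm:hard} shows that the latter effect cannot be avoided in general. A natural next step is to use the axes from Proposition~\ref{prop:block} as splitting directions in an adaptive branch-and-bound scheme. The optimal exponents in Corollary~\ref{cor:hess} remain open.

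\appendix
\section{Appendix}
\subsection{Proofs}\label{app:proofs}

\subsubsection*{Proof of Theorem~\ref{thm:width}}
We may assume $K>0$. Put $s=\min\{1,K\}$ and $s_l^2=s^2\eta_l/K$. For a tuple of vectors $a=(a_1,\dots,a_L)$, define
\[
F(a)=\big(T_1^c+U_1\diag(a_1)V_1\big)\cdots\big(T_L^c+U_L\diag(a_L)V_L\big)c-g(x_c).
\]
Under the law $P$, let the $a_l$ be independent with distribution $\mathcal N(0,s_l^2I)$. Under $Q_x$, let them be independent with distribution $\mathcal N(\alpha_l(x),s_l^2I)$. If $\eta_l=0$, then $a_l=0$ under both laws. We have
\[
\mathrm{KL}(Q_x\,\|\,P)=\sum_{l:\,\eta_l>0}\frac{\|\alpha_l(x)\|^2}{2s_l^2}\le\frac{K^2}{2s^2}.
\]
Under $Q_x$, the $l$-th factor maps a vector $v$ to $T_l(x)v$ plus a noise term of conditional mean zero and conditional second moment at most $s_l^2\|v\|^2$. All intermediate vectors therefore have second moment at most $\prod_l(1+s_l^2)\le\mathrm e$. Unrolling the product as in Proposition~\ref{prop:dict} gives
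\[
\E_{Q_x}F=g(x)-g(x_c),\qquad\E_{Q_x}\|F\|^2\le\|g(x)-g(x_c)\|^2+\mathrm e\,s^2\le7s^2,
\]
where we used $\|g(x)-g(x_c)\|\le\min\{2,K\}\le2s$.

Let $Z=\omega^\top F(a)/\|F(a)\|$, with $Z=0$ if $F(a)=0$. For fixed $\omega$, the Donsker--Varadhan inequality gives $\E_{Q_x}Z^2/4\le\mathrm{KL}(Q_x\|P)+\ln\E_P\exp(Z^2/4)$. By Cauchy--Schwarz,
\[
\omega^\top(g(x)-g(x_c))=\E_{Q_x}\big[\|F\|Z\big]\le\sqrt7\,s\,\Big(\frac{2K^2}{s^2}+4\ln\E_P\exp(Z^2/4)\Big)^{1/2}.
\]
The right side does not depend on $x$. For fixed $a$, the variable $Z$ is standard Gaussian or zero, so $\E_\omega\exp(Z^2/4)\le\sqrt2$. By Jensen's inequality, the expected supremum over $x$ is at most $\sqrt7\,(2K^2+2s^2\ln2)^{1/2}\le5K$. Multiplying by $\Lambda$ completes the proof.\qed

\subsubsection*{Proof of Lemma~\ref{lem:round}}
If $w=0$, take $\cZ=\{0\}$. Otherwise, use the principal axes of $\cE$ as coordinates, with semi-axes $s_1\ge s_2\ge\cdots$, and set $s_i=0$ beyond the dimension. Every $y\in\cE$ has $y_i=s_iu_i$ with $\|u\|\le1$. For $j=0,\dots,q-1$, let the $j$-th group consist of those coordinates among $jk+1,\dots,(j+1)k$ that exist. Write $y^j$ for the vector that agrees with $y$ on this group and vanishes elsewhere. Put $\rho=w/\sqrt k$.

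Let $\cZ$ be the set of points $\frac wk(z+z')$, where $z$ is an integer vector supported on group $0$ with $\|z\|_1\le k$, and $z'$ is an integer vector supported on a single group with $\|z'\|_1\le3k$. At most $2^k\binom{k+i}{k}\le2^{2k+i}$ vectors of $\mathbb Z^k$ have $\ell_1$ norm at most $i$. Hence $|\cZ|\le2^{3k}\cdot q\,2^{5k}$, and $\cZ$ can be listed at the stated cost.

Fix $y\in\cE$. By Cauchy--Schwarz, $\|y^0\|_1\le w$. Round the coordinates of $y^0$ toward zero to multiples of $w/k$. This gives $\bar y=\frac wkz$ with $\|z\|_1\le k$ and $\|y^0-\bar y\|\le\rho$. Set $v^0=y^0-\bar y$ and $v^j=y^j$ for $j\ge1$. For $j\ge1$, the number $s_{jk+1}^2$ is at most $1/k$ times the sum of the $s_i^2$ over group $j-1$. Therefore
\[
\sum_{j\ge1}\|v^j\|\le\sum_{j\ge1}s_{jk+1}\|u^j\|\le\Big(\sum_{j\ge1}s_{jk+1}^2\Big)^{1/2}\le\rho,
\]
and $S=\sum_{j\ge0}\|v^j\|$ is at most $2\rho$.

Choose $j$ with probability $\|v^j\|/S$ and let $v=Sv^j/\|v^j\|$, taking $v=0$ if $S=0$. Then $\E v=\sum_jv^j$, $\|v\|\le2\rho$ and $\|v\|_1\le2w$. Round each coordinate of $v$ at random to an adjacent multiple of $w/k$, preserving its mean. The result $\tilde v=\frac wkz'$ is supported on one group, with $\|z'\|_1\le3k$ and $\|\tilde v\|\le3\rho$. Thus $\tilde y=\bar y+\tilde v$ belongs to $\cZ$, and
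\[
\|\tilde y-y\|\le\|\tilde v\|+\|\bar y-y^0\|+\|y-y^0\|\le3\rho+\rho+s_{k+1}\le5\rho .
\]
Finally, $\E\tilde y=\sum_jy^j$, so $\|\E\tilde y-y\|\le s_{kq+1}\le w/\sqrt q$.\qed

\subsubsection*{Proof of Corollary~\ref{cor:hess}}
Apply Theorem~\ref{thm:main} to the input set $\cB(x_c,2r)$ with a tolerance $\varepsilon_0$ chosen below. The exponent is $O(1+(\kappa r^2/\varepsilon_0)^2)$. For $x,\tilde x\in\cX$ in the same cell, define
\[
F(v)=J(x+v)-J(\tilde x+v)-\nabla J(x_c)^\top(x-\tilde x),\qquad\|v\|\le r .
\]
The segment from $\tilde x+v$ to $x+v$ lies in $\cB(x_c,2r)$. By the mean value theorem and \eqref{eq:cell}, $|F(v)|\le\varepsilon_0$. Let $u$ be a unit vector and let $0<s\le r$.

(i) Since $\|\nabla^2F\|\le2\kappa$, Taylor's theorem gives
\[
|u^\top\nabla F(0)|\le\frac{|F(su)-F(-su)|}{2s}+\kappa s\le\frac{\varepsilon_0}s+\kappa s .
\]
With $s=\min\{r,\varepsilon/(2\kappa)\}$ and $\varepsilon_0=\varepsilon s/2$, we obtain $\|\nabla J(x)-\nabla J(\tilde x)\|\le\varepsilon$.

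(ii) Since $\nabla^2F$ is $2\kappa_3$-Lipschitz,
\[
|u^\top\nabla^2F(0)u|\le\frac{|F(su)+F(-su)-2F(0)|}{s^2}+\frac{2\kappa_3s}3\le\frac{4\varepsilon_0}{s^2}+\frac{2\kappa_3s}3 .
\]
With $s=\min\{r,\varepsilon/\kappa_3\}$ and $\varepsilon_0=\varepsilon s^2/12$, we obtain $\|\nabla^2J(x)-\nabla^2J(\tilde x)\|\le\varepsilon$.

In both cases, it suffices to evaluate the derivative at one point of each nonempty set $\cC\cap\cX$. Substituting $\varepsilon_0$ gives the stated exponents.\qed

\subsubsection*{Proof of Proposition~\ref{prop:cells}}
We use the two-neuron function
\[
\psi(s)=-\tanh(1+s)-\tanh(1-s),
\]
and the bound $|\tanh''|\le1$, for which \eqref{eq:kappa} reads $\kappa=\|G\|\|W\|^2$. Since $-\tanh''\ge0.3$ on $[\frac12,\frac32]$, we have $\psi''\ge\frac12$ on $[-\frac12,\frac12]$. On this interval,
\begin{equation}\label{eq:gap}
\frac{\psi(s)+\psi(s')}2-\psi\Big(\frac{s+s'}2\Big)\ge\frac{(s-s')^2}{16}.
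\end{equation}
For two points in one member of an $\varepsilon$-affine cover, the corresponding midpoint gap of the network has norm at most $2\varepsilon$.

(i) Take $J(x)=\sum_i\psi(x_i)$ on $[-\frac12,\frac12]^n$ and $\varepsilon=n/2200$. Then $\kappa=2\sqrt{2n}$, $r^2=n/4$ and $t=1100\sqrt{2n}$. By \eqref{eq:gap}, each member has diameter at most $\sqrt{32\varepsilon}$. A ball of radius $R$ has volume at most $(2\pi\mathrm eR^2/n)^{n/2}$, so each member has volume at most $2^{-n}$. At least $2^n$ members are needed.

(ii) Take $f(x)=(\psi(x_1),\dots,\psi(x_n))$ on $\cB(0,\frac12)$ and $\varepsilon=1/(200\sqrt k)$, where $n\ge16k^2$. Then $N=2n$, $\kappa=2\sqrt2$ and $t=100\sqrt{2k}$. There are at least $(n/(4k))^{k/2}\ge n^{k/4}$ subsets of $\{1,\dots,n\}$ of size $k$ whose pairwise intersections have size less than $k/2$ \cite[Lemma~10.12]{FR}. Divide their indicator vectors by $2\sqrt k$. Any two of these points differ in at least $k$ coordinates, so by \eqref{eq:gap} their midpoint gap has norm at least $1/(64\sqrt k)>2\varepsilon$. No member contains two of them.

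(iii) Take $J(x)=\psi(\frac1n\sum_ix_i)$ on $[-\frac12,\frac12]^n$, so that $\kappa r^2=1/\sqrt2$. Applying \eqref{eq:gap} to the lowest and highest corners of a box shows that its mean side length is at most $\sqrt{32\varepsilon}$. By the inequality of arithmetic and geometric means, its volume is at most $(32\varepsilon)^{n/2}$.\qed

\subsubsection*{Proof of Theorem~\ref{thm:hard}}
Take an instance of Gap-3SAT with $m$ clauses and $n\le3m$ variables, with $\zeta$ rational. Let $\cX=[-\frac12,\frac12]^n$, and identify its vertices with assignments, with $\frac12$ meaning true. Give the $i$-th variable the value $x_i$ and its negation the value $-x_i$. Let $s_j(x)$ be the sum of the three literals of clause $j$. At a vertex, $s_j=-\frac32$ if the clause is violated and $s_j\ge-\frac12$ otherwise.

For (i) and (ii), fix an integer $a$ with $\tanh(a/2)\ge1-\zeta/2$, and let
\[
J(x)=\sum_{j=1}^m\tanh\big(a(s_j(x)+1)\big)+18a^2d_0\sum_{i=1}^n\psi(x_i).
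\]
The second derivative of the first sum in any one coordinate is at least $-9a^2d_0$, and $\psi''\ge\frac12$. So $J$ is convex in each coordinate on $\cX$, and it attains its maximum at a vertex. At every vertex, the second term equals the same known number $J_0$. If the formula is satisfiable, then $J^\star-J_0\ge(1-\zeta/2)m$. If every assignment violates at least $\zeta m$ clauses, then $J^\star-J_0\le(1-\zeta)m$. The tolerance $\varepsilon=\zeta m/5$ separates the two cases.

The rows and columns of $W$ have bounded $\ell_1$ norms, so $\|W\|=O(1)$. The row $G$ has $O(m)$ entries of size $O(1)$, and $r^2=n/4=O(m)$. Thus $\kappa=O(\sqrt m)$ and $t^2=O(m)$, which proves (i) for small enough $c_1$. Also $\gamma=O(1)$, so $\gamma r^2/\varepsilon=O(1)$, which proves (ii).

For (iii), use $|s|=\mathrm{ReLU}(s)+\mathrm{ReLU}(-s)$ and let
\[
J(x)=-\sum_{j=1}^m\mathrm{ReLU}\big(-\tfrac12-s_j(x)\big)+3d_0\sum_{i=1}^n|x_i| .
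\]
The first sum is $3d_0$-Lipschitz in each coordinate, so moving a coordinate away from zero never decreases $J$. Hence $J^\star$ equals $3d_0n/2$ minus the least number of violated clauses, and the two cases differ by at least $\zeta m$. As before, $\|G\|\|W\|r=O(m)$. Since ReLU is positively homogeneous, we can rescale the input, the weights and the biases by rational factors so that $\|G\|,\|W\|,r\le1$. This divides $J^\star$ by $O(m)$ and leaves a constant gap.\qed

\subsection{Finite Precision}\label{app:bits}
Suppose that the weights, $c$, $x_c$, $r$, $\varepsilon$ and the bounds entering \eqref{eq:kappa} are rational, that $\cX$ is a rational polytope, and that $\sigma=\tanh$. Then Algorithm~\ref{alg:main} runs on a Turing machine in time $2^{O(t^2)}$ times a polynomial in the input length, which is the model of Theorem~\ref{thm:hard}. Run it with $\tau=10t$. Numerical errors enter in three places, and polynomially many bits suffice in each.

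First, the exact principal axes are not needed. A backward-stable eigensolver approximates the axes of a nearby matrix, and adding a small multiple of the identity to that matrix restores containment. We can thus work with ellipsoids whose trace radius is at most $1.1$ times the bound of Proposition~\ref{prop:block}. The proof of Proposition~\ref{prop:dict} allows this because $1.1(\mathrm e-1)<2$, and \eqref{eq:tail} is unchanged.

Second, storing each $v_b$ with an error of at most $\chi\|v_{b-1}\|$ adds $\chi$ to $\nu_b$ and $\beta_b$. For $\chi\le\beta/(100p)$, we still have $\sum_b\beta_b\le0.26\beta$ and $(\sum_b\nu_b^2)^{1/2}\le0.26\delta$. The conclusions of Proposition~\ref{prop:dict} are then unchanged.

Third, Lemma~\ref{lem:cover} and the grid give an exact cover when $\cU$ and the leading axes are replaced by rational approximations of norm at most one. The linear queries become rational linear programs. These approximations, and those of $\delta$, $\nabla J(x_c)$ and $J(x_\cC)$, perturb the final estimate by an amount that we can keep below the remaining slack of $\varepsilon/10$.

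\end{document}
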